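\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\G{\mathbb{G}}
\def\D{\mathbb{D}}
\def\Cov{\mathrm{Cov}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\TV{\mathrm{TV}}

\title{An Elementary Proof of the Higher-Order \\
Kolmogorov-Smirnov Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order Kolmogorov-Smirnov (KS) statistic of Sadhanala, Wang, Ramdas
and Tibshirani is a supremum over functions whose $k$th derivative has total
variation at most 1. Their main theorem says that truncated powers alone give
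the same supremum. We prove this from the definition of total variation, by
replacing the $k$th derivative with a nearby step function and integrating $k$
times. The proof uses no spline interpolation, representing measure, Taylor
formula, or exchange of integrals. It covers every $k \geq 0$, and gives the
sample and population versions of the theorem at once. As a supplement, we
obtain the asymptotic null for $k \geq 1$ without empirical process theory.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The Kolmogorov-Smirnov (KS) test \citep{kolmogorov1933,smirnov1948} compares
independent samples $x_1,\ldots,x_m \sim P$ and $y_1,\ldots,y_n \sim Q$ through
the largest gap between their empirical distribution functions. This gap is an
example of an integral probability metric (IPM),
$$
\rho(P,Q;\cF) = \sup_{f \in \cF} \; |\P f - \Q f|,
\quad \text{where} \;\; \P f = \int f \, dP, \;\; \Q f = \int f \, dQ.
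$$
Namely, it equals $\rho(P_m,Q_n; \{f : \TV(f) \leq 1\})$, where $P_m,Q_n$ are
the empirical distributions (with expectation operators $\P_m,\Q_n$), and
\begin{equation}
\label{eq:tv}
\TV(h) = \sup \bigg\{ \sum_{i=1}^L |h(u_i) - h(u_{i-1})| \,:\,
L \geq 1, \; u_0 < \cdots < u_L \bigg\}.
\end{equation}
Seeking more power in the tails, and building on \citet{wang2014},
\citet{sadhanala2019} moved the total variation constraint from $f$ to its $k$th
derivative. Their algorithms and limit theory all rest on a representer theorem
for the resulting statistic. The purpose of this paper is to give that theorem
a simpler proof.

\paragraph{The Higher-Order KS Test.} For an integer $k \geq 0$, the statistic
is $T = \rho(P_m,Q_n;\cF_k)$, where
\begin{multline}
\label{eq:fk}
\cF_k = \big\{ f : \TV(f^{(k)}) \leq 1, \;\;
f(0) = \cdots = f^{(k-1)}(0) = 0, \\
f^{(k)}(0+) = 0 \; \text{or} \; f^{(k)}(0-) = 0 \big\}.
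\end{multline}
For $k=0$, the middle condition is read as $f(0)=0$. For $k \geq 1$, the last
derivative is a weak one: $f^{(k-1)}$ is locally absolutely continuous, and
$f^{(k)}$ denotes a version of its derivative that has variation at most 1. The
representer theorem compares $\cF_k$ to the class of truncated powers
\begin{equation}
\label{eq:gk}
\cG_k = \{g^+_t : t \geq 0\} \cup \{g^-_t : t \leq 0\}, \quad
g^+_t(x) = \frac{(x-t)_+^k}{k!}, \quad g^-_t(x) = \frac{(t-x)_+^k}{k!}.
\end{equation}
Here $a_+ = \max\{a,0\}$ and $a_+^0 = 1\{a>0\}$. The $k$th derivatives of
$g^+_t$ and $g^-_t$ are $1\{x>t\}$ and $(-1)^k 1\{x<t\}$, and each member of
$\cG_k$ vanishes on $(-\infty,0]$ or on $[0,\infty)$, so $\cG_k \subseteq \cF_k$.

\paragraph{Motivating Example.} Take $k=1$, and let $f \in \cF_1$ have
derivative $\min\{x_+,1\}$. This ramp lies within $1/r$ of a staircase with $r$
steps of height $1/r$. Integrating from 0,
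$$
\bigg| f(x) - \frac{1}{r} \sum_{i=1}^r g^+_{i/r}(x) \bigg| \leq \frac{|x|}{r}.
$$
An average of members of $\cG_1$ cannot separate $P$ from $Q$ better than the
best of them does. Letting $r \to \infty$, neither can $f$. Our proof does the
same for an arbitrary $f \in \cF_k$, placing a step each time $f^{(k)}$ has
used up another small portion of its variation.

\paragraph{Summary of Contributions.} The statements in this paper are known;
what we contribute is their proofs.

\begin{itemize}
\item We prove the representer theorem \citep[Theorem 1]{sadhanala2019} for all
  $k \geq 0$, using only \eqref{eq:tv}, a finite telescoping sum, and the
  fundamental theorem of calculus. The same lines prove its population version
  (their Corollary 3), which originally had a separate proof.

\item For $k \geq 1$, we deduce the asymptotic null (their Theorem 3) from the
  Cauchy-Schwarz inequality and the finite-dimensional central limit theorem
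  (CLT).
\end{itemize}

\paragraph{Other Related Work.} The original proof of the representer theorem
invokes a spline interpolation theorem of \citet{mammen1991}. \citet{paik2023}
give a multivariate version, under a slightly different boundary condition, by
way of an integral representation adapted from \citet{parhi2021}. In one
dimension, such a representation is Taylor's formula with a Stieltjes remainder,
as in the theory of Peano kernels \citep{sard1963}. Suprema of differences of
truncated moments are also known as stop-loss distances, and a dual form for
them appears in \citet{rachev1990}. Appendix \ref{app:compare} compares our proof
with the earlier routes.

Our ingredients are classical. That a function of bounded variation is a uniform
limit of step functions is a textbook fact \citep[Section 7.6]{dieudonne1960},
which we reprove in the form we need. Step approximations that do not increase
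variation are also used in nonparametric regression \citep{bannick2023}.
\citet{muller1997} shows that an IPM is unchanged on passing to a suitably
closed absolutely convex hull, and treats the case $k=0$; our proof amounts to
carrying the step function argument for that case through $k$ integrations. The
analogous approximation of higher-order convex functions by sums of truncated
powers goes back to Popoviciu; see \citet{bojanic1974}.

\paragraph{Outline.} Section \ref{sec:representer} treats the representer
theorem, Section \ref{sec:null} treats the asymptotic null, and Section
\ref{sec:discussion} comments on scope. Complete proofs are in the appendix.

\section{REPRESENTER THEOREM}
\label{sec:representer}

Our argument never looks at the sample points, so we state the result for
general distributions.

\begin{theorem}[Theorem 1 and Corollary 3 in \citealt{sadhanala2019}]
\label{thm:representer}
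Let $k \geq 0$, and let $P,Q$ be distributions on $\R$ with
$(\P+\Q)|x|^k < \infty$. Then $\rho(P,Q;\cF_k) = \rho(P,Q;\cG_k)$. In
particular, for any two samples,
$$
T = \max\Big\{ \sup_{t \geq 0} \; |(\P_m - \Q_n) g^+_t|, \;\;
\sup_{t \leq 0} \; |(\P_m - \Q_n) g^-_t| \Big\}.
$$
\end{theorem}

The proof, in Appendix \ref{app:representer}, freezes $f^{(k)}$ on finitely many
intervals, on each of which it moves by at most $\epsilon$. The jumps of the
resulting step function are increments of $f^{(k)}$, so their absolute values
sum to at most 1, by \eqref{eq:tv}. Integrating $k$ times turns each jump into a
truncated power, and turns the error $\epsilon$ into $\epsilon |x|^k/k!$.

\begin{remark}
For $k=0$, the proof uses only that $\TV(f) \leq 1$ and $f(0)=0$. Subtracting
$f(0)$ from $f$ does not change $\P f - \Q f$, so we also obtain the variational
form of the usual KS statistic over the whole ball $\{f : \TV(f) \leq 1\}$. No
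one-sided continuity of $f$ is required, and $P,Q$ may have atoms anywhere.
\end{remark}

\begin{remark}
For $k \geq 1$, the proof shows that each $f \in \cF_k$ lies within
$\epsilon |x|^k/k!$, on all of $\R$, of a linear combination of at most
$1/\epsilon$ members of $\cG_k$ whose coefficients have $\ell_1$ norm at most 1.
This combination does not depend on $P,Q$, which is why the population version
needs no further work.
\end{remark}

\section{ASYMPTOTIC NULL}
\label{sec:null}

\citet{sadhanala2019} find the null limit of $T$ by combining the representer
theorem with a bound on the bracketing numbers of $\cG_k$ and a uniform CLT. For
$k=0$, the result is classical \citep{donsker1952}, and we do not reprove it.
For $k \geq 1$, the last two tools can be dropped. Let $\G$ be a separable,
centered Gaussian process on $\cG_k$, with
$\Cov(\G g, \G \tilde{g}) = \Cov_{X \sim P}(g(X),\tilde{g}(X))$.

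\begin{theorem}[Theorem 3 in \citealt{sadhanala2019}, for $k \geq 1$]
\label{thm:null}
Let $k \geq 1$, and suppose that $P=Q$ and $\P|x|^{2k+\delta} < \infty$ for some
$\delta>0$. Then, as $m,n \to \infty$,
$$
\sqrt{\frac{mn}{m+n}} \, T \overset{d}{\to} \sup_{g \in \cG_k} \; |\G g|.
$$
\end{theorem}

The proof, in Appendix \ref{app:null}, uses the fact that the criterion in
Theorem \ref{thm:representer} is absolutely continuous in $t$ once $k \geq 1$. A
variance bound for its derivative then lets us restrict $t$ to a finite grid, at
a cost that is small uniformly in $m,n$.

\begin{remark}
Controlling an empirical process through a Sobolev norm is an old device
\citep{gine1975,marcus1985}. We make no claim that the moment condition is
sharp: for a one-sided statistic with $k=1$ and nonnegative data,
\citet{baringhaus2009} need only two moments.
\end{remark}

\section{DISCUSSION}
\label{sec:discussion}

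The representer theorem is an equality of suprema, so a spline that approximates
$f$ serves as well as one that interpolates it, and an approximating spline can
be written down directly. The order $k$ then plays almost no role: the reduction
to indicators of half-lines uses only that $k$-fold integration is linear and
maps uniformly small functions to small multiples of an integrable envelope. The
argument does rely on the ordering of the real line. It does not yield the
multivariate theorem of \citet{paik2023}, nor the exact interpolation result of
\citet{mammen1991}.

\appendix
\section{Appendix}

\subsection{Comparing the Earlier Proofs}
\label{app:compare}

\citet{sadhanala2019} take from \citet{mammen1991} a spline that matches $f$ at
the data and at 0, with no increase in the variation of the $k$th derivative.
They expand it in truncated powers, remove its polynomial part by a case
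analysis, and finish with an $\ell_1$ bound on the coefficients. For the
population version they add the strong law and a subsequence argument. Of these
steps we keep only the $\ell_1$ bound. Their Proposition 4 contains a further
calculation, with adjoint operators, which takes the case $k=0$ as given.

The shortest other route that we know is the one-dimensional form of the
integral representation approach. It has four steps:
\begin{enumerate}
\item[(i)] construct a signed measure $\nu$ from $f^{(k)}$, and show that
  $|\nu|(\R) \leq \TV(f^{(k)})$;
\item[(ii)] write $f$ as an integral of truncated powers against $\nu$, by
  Fubini's theorem or Stieltjes integration by parts, assigning any atom at 0 to
  the correct side;
\item[(iii)] exchange this integral with $\P-\Q$;
\item[(iv)] for $k=0$, argue separately or impose a continuity convention, since
  $\nu$ does not determine $f$ pointwise (consider
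  $f = \frac12 1_{\{1\}} \in \cF_0$, for which $\nu=0$).
\end{enumerate}
That route is also brief when its tools are quoted. The proof below removes the
need for them. Step (i) becomes the definition \eqref{eq:tv}, step (ii) becomes a
finite telescoping sum, step (iii) becomes linearity, and step (iv) shrinks to a
comment about closed half-lines.

\subsection{Proof of Theorem \ref{thm:representer}}
\label{app:representer}

Let $M = \rho(P,Q;\cG_k)$ and $f \in \cF_k$. As $\cG_k \subseteq \cF_k$, we need
only show that $|(\P-\Q)f| \leq M$. Write $(Iv)(x) = \int_0^x v(u) \, du$, with
$I^0$ the identity, and note that
\begin{equation}
\label{eq:bound}
|v| \leq c \;\; \text{on $\R$} \quad \Longrightarrow \quad
|(I^k v)(x)| \leq c\,|x|^k/k! \;\; \text{on $\R$}.
\end{equation}
Let $h = f^{(k)}$, with its value at 0 set to 0. This value is a one-sided limit
of $f^{(k)}$, so still $\TV(h) \leq 1$ (in \eqref{eq:tv}, move a node at 0
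slightly to that side). The fundamental theorem of calculus gives $f = I^k h$,
and $f$ is integrable under $P$ and $Q$ by \eqref{eq:bound}, as $|h| \leq 1$.

\paragraph{Half-Lines.} If $R$ is a half-line with endpoint $t$, and
$0 \notin R$, then $I^k 1_R$ equals $g^+_t$ with $t \geq 0$, or $(-1)^k g^-_t$
with $t \leq 0$. Hence
\begin{equation}
\label{eq:ray}
|(\P-\Q) I^k 1_R| \leq M.
\end{equation}
(The one exception is when $k=0$ and $R$ is closed. Then $R$ is a decreasing
limit of open half-lines that miss 0, and \eqref{eq:ray} passes to the limit.)

\paragraph{Step Functions.} Fix $\epsilon>0$, and let $V(x) \in [0,1]$ be the
variation of $h$ on $(-\infty,x]$, so that $|h(y)-h(x)| \leq V(y)-V(x)$ for
$x<y$. The level sets of the nondecreasing function $\lfloor V/\epsilon \rfloor$
cut $\R$ into finitely many intervals $J_i$ (possibly single points), on each of
which $h$ moves by at most $\epsilon$. Number them consecutively from left to
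right, with $0 \in J_0$. Pick $u_i \in J_i$, with $u_0=0$, and define
$s = h(u_i)$ on $J_i$. Then $|h-s| \leq \epsilon$. Telescoping outward from
$h(u_0)=0$,
$$
s = \sum_{i>0} \big(h(u_i)-h(u_{i-1})\big) 1_{J_i \cup J_{i+1} \cup \cdots}
+ \sum_{i<0} \big(h(u_i)-h(u_{i+1})\big) 1_{J_i \cup J_{i-1} \cup \cdots}.
$$
Each set here is a half-line that misses 0, and the absolute values of the
coefficients sum to at most $\TV(h) \leq 1$. Thus $|(\P-\Q) I^k s| \leq M$ by
\eqref{eq:ray}, and by \eqref{eq:bound},
$$
|(\P-\Q) f| \leq |(\P-\Q) I^k s| + |(\P-\Q) I^k (h-s)|
\leq M + \frac{\epsilon}{k!} (\P+\Q)|x|^k.
$$
Let $\epsilon \to 0$. The formula for $T$ is the case of $P_m,Q_n$, which have
finite support. \qed

\subsection{Proof of Theorem \ref{thm:null}}
\label{app:null}

Let $N=m+n$, $\D = \sqrt{mn/N} \, (\P_m-\Q_n)$, and
$S = \sup_{g \in \cG_k} |\D g|$. Then $S = \sqrt{mn/N} \, T$ by Theorem
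\ref{thm:representer}. Since $P=Q$, any $v \in L_2(P)$ satisfies
$\E (\D v)^2 = \mathrm{Var}_P(v) \leq \P v^2$.

\paragraph{Reduction to a Grid.} Put $v_u(x) = (x-u)_+^{k-1}/(k-1)!$, so that
$g^+_a - g^+_b = \int_a^b v_u \, du$ for $0 \leq a \leq b$. By Cauchy-Schwarz,
$$
|\D g^+_a - \D g^+_b|^2 \leq
\frac{(1+a)^{-\delta} - (1+b)^{-\delta}}{\delta} \, W,
\quad \text{where} \;\; W = \int_0^\infty (\D v_u)^2 (1+u)^{1+\delta} \, du.
$$
For $u \geq 0$ we have
$v_u(x)^2 (1+u)^{1+\delta} \leq (1+|x|)^{2k-1+\delta} \, 1\{u < |x|\}$, and so
$\E W \leq C$, where $C = \P(1+|x|)^{2k+\delta} < \infty$. By reflection, the
corresponding bounds hold for the functions $g^-_t$.

For an integer $r \geq 0$, let $\cG_{k,r}$ consist of the finitely many members
of $\cG_k$ for which $(1+|t|)^{-\delta}$ is an integer multiple of $2^{-r}$, and
let $S_r = \max_{g \in \cG_{k,r}} |\D g|$. Rounding $(1+|t|)^{-\delta}$ up to
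such a multiple, and adding the bounds for the two signs, gives
\begin{equation}
\label{eq:grid}
\E (S-S_r)^2 \leq 2^{1-r} C/\delta, \quad \text{for all $m,n$}.
\end{equation}

\paragraph{Passage to the Limit.} Write
$\D = \sqrt{n/N} \sqrt{m} (\P_m-\P) - \sqrt{m/N} \sqrt{n} (\Q_n-\P)$. The two
terms are independent, so along any subsequence on which $m/N$ converges, the
multivariate CLT shows that $\D$ converges in distribution to $\G$ on the finite
set $\cG_{k,r}$. The limit does not depend on the subsequence. Therefore
$(S_0,S_r) \overset{d}{\to} (U_0,U_r)$ as $m,n \to \infty$, where
$U_r = \max_{g \in \cG_{k,r}} |\G g|$.

The grids are nested with dense union, and $\G$ is separable and mean-square
continuous in $t$ for each sign. Hence $U_r$ increases almost surely to
$U = \sup_{g \in \cG_k} |\G g|$. As $0 \leq S_r - S_0 \leq S - S_0$, Fatou's lemma
and \eqref{eq:grid} give $\E(U_r-U_0)^2 \leq 2C/\delta$ for all $r$, so $U$ is
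almost surely finite. Finally, for any bounded 1-Lipschitz function $\phi$,
\eqref{eq:grid} gives
$$
\limsup_{m,n \to \infty} \; |\E\phi(S) - \E\phi(U)| \leq
\sqrt{2^{1-r} C/\delta} + |\E\phi(U_r) - \E\phi(U)|.
$$
The right side tends to 0 as $r \to \infty$, so $S \overset{d}{\to} U$. \qed

\end{document}
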